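\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\HyperPCTL}{\textsf{\small HyperPCTL}}
\newcommand{\dtmc}{\mathcal{M}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tpm}{\mathbf{P}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\low}{\mathit{low}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\title{The Closed Information-Flow Policies\\ Expressible in HyperPCTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\HyperPCTL{} was introduced to specify requirements such as probabilistic
noninterference, leakage bounds, and differential privacy. We determine which
such policies it can express on finite Markov chains, when the secret is one of
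finitely many initial states and the attacker observes the whole trace. We
treat all policies that are closed under post-processing and under limits. Such
a policy is expressible if and only if it depends only on the linear relations
among the trace distributions, and does so semialgebraically over the
rationals. Three runs per probability operator and no nesting then suffice.
With two secrets, noninterference is the only nontrivial policy of this kind
that is expressible. Moreover, no sentence separates systems that leak almost
nothing from systems that reveal the secret with probability close to one. The
negative results extend to every logic whose parameter regions on a fixed graph
are o-minimal. We also prove that the hierarchies of nesting depth and of
number of runs are strict, that bisimilarity is not definable, and that
\HyperPCTL{} is incomparable with probabilistic epistemic logic under
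synchronous perfect recall.
\end{abstract}

\section{Introduction}

A deterministic program satisfies \emph{noninterference}~\cite{gm82} if changing
its secret input does not change its public behavior. This is a
\emph{hyperproperty}~\cite{cs10}, and it can be verified by running two copies
of the program side by side~\cite{bdr04,ta05}. For a randomized program, the
public behavior is a distribution on traces. \emph{Probabilistic
noninterference} asks that this distribution be independent of the secret.
\emph{Quantitative information flow}~\cite{qif20} and \emph{differential
privacy}~\cite{dr14} allow a limited dependence.

\'Abrah\'am and Bonakdarpour~\cite{ab18} proposed \HyperPCTL{} as a common
language for these requirements. Its formulas quantify over the states of a
Markov chain, start independent runs from them, and compare probabilities of
joint events. Their formulas for leakage and privacy concern outputs that are
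named in the formula, and their formula for noninterference compares next-step
probabilities. This leaves a basic question. Which policies can the logic
express against an attacker who sees the entire trace, including its timing?

Consider a program with a secret bit $h$:
\[
r\gets\mathit{coin}();\quad \mathbf{print}\ r;\quad
\mathbf{repeat}\ n\ \mathbf{times}\ \{\mathbf{print}\ \mathit{coin}()\};\quad
\mathbf{print}\ r\oplus h .
\]
Each output is a fair coin, yet the trace determines $h$. The two revealing
outputs can be arbitrarily far apart, whereas an until formula has no memory.
One might therefore expect that no single formula detects all leaks. However,
let $\low(\sigma,\tau)$ say that two states look alike to the attacker, and put
\[
g(\sigma,\tau,\rho)=\pr\Big(\big(\low(\sigma,\tau)\wedge\low(\sigma,\rho)\big)
\U\big(\low(\sigma,\tau)\wedge\neg\low(\sigma,\rho)\big)\Big).
\]
This is the probability that the run from $\rho$ is the first of three to part
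from the others. We show that $\sigma$ and $\sigma'$ have the same trace
distribution exactly when
\[
\forall\tau.\forall\rho.\ g(\sigma,\tau,\rho)=g(\sigma',\tau,\rho).
\]

Our main result, Theorem~\ref{thm:main}, says that this term accounts for every
closed policy that the logic can express. A \emph{closed policy} is a condition
on the channel from finitely many secrets to the observations that is preserved
by post-processing and by limits. On finite Markov chains with real transition
probabilities, such a policy is expressible if and only if it depends only on
which linear combinations of the trace distributions vanish, and this
dependence is semialgebraic over $\Q$. It is then a Boolean combination of
polynomial inequalities in instances of $g$.

Consequently, no nontrivial positive bound on the Shannon or min-entropy leakage
of traces is expressible, and neither is differential privacy of traces. The
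proof constructs a timing channel with one parameter $\theta$. As $\theta$ tends
to zero, the channel alternates infinitely often between hiding its input almost
completely and revealing it almost completely. A sentence can change its truth
value only finitely often along such a family. So the logic cannot even
approximate these bounds. Adding $\omega$-regular path formulas, Boolean fixed
points, or logarithms does not help.

The collapse to three runs without nesting is particular to policies. In
general, each additional run and each additional level of nesting increases the
expressive power. The relation to probabilistic epistemic logic was left open
in~\cite{ab18}, and we settle it for synchronous perfect recall: the two logics
are incomparable.

\paragraph{Organization}
Section~\ref{sec:prelim} recalls the logic and defines policies.
Section~\ref{sec:three} develops the three-run formula.
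Section~\ref{sec:main} proves the characterization, and
Section~\ref{sec:beyond} treats properties other than policies. Earlier work is
discussed in Section~\ref{sec:related}, and open problems in
Section~\ref{sec:concl}.

\section{HyperPCTL and Policies}\label{sec:prelim}

A \emph{(discrete-time Markov) chain} $\dtmc=(S,\tpm,\AP,L)$ consists of a finite
state set $S$, a stochastic matrix $\tpm\in\R^{S\times S}$, a finite set $\AP$ of
propositions, and a labeling $L:S\to2^{\AP}$. We write $[n]=\{1,\dots,n\}$.

\subsection{Syntax}

State formulas, probability expressions, and path formulas of
\HyperPCTL~\cite{ab18} are given by
\begin{align*}
\psi&::=\forall\sigma.\psi\mid\exists\sigma.\psi\mid\mathtt{true}\mid a_\sigma
 \mid\psi\wedge\psi\mid\neg\psi\mid p\sim p,\\
p&::=\pr(\varphi)\mid c\mid p+p\mid p-p\mid p\cdot p,\\
\varphi&::=\bigcirc\psi\mid\psi\U\psi\mid\psi\,\mathcal U^{[k_1,k_2]}\,\psi,
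\end{align*}
where $a\in\AP$, $c\in\Q$, and ${\sim}\in\{<,\le,=,\ge,>\}$. We write
$\Diamond\psi$ for $\mathtt{true}\U\psi$. The \emph{depth} of a formula is the
nesting depth of $\pr$. Its \emph{width} is the largest number of free variables
in a subterm $\pr(\varphi)$. Width does not limit the number of quantifiers.

\subsection{Semantics}

A formula is evaluated at a tuple of states, one for each free variable.
Quantifiers range over $S$, and $a_\sigma$ holds if the state assigned to
$\sigma$ has label $a$. To evaluate $\pr(\varphi)$, start one run for each
variable. The runs move in lock-step and are independent, even if they start in
the same state. The value is the probability that the resulting sequence of
tuples satisfies $\varphi$, with the usual meaning of next, until, and bounded
until.

\subsection{Policies}

Fix $m\ge2$ and a set $\AP$ that contains propositions $h^1,\dots,h^m$ and a
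nonempty set $\AP_{\mathit{low}}$ of other propositions. An \emph{$m$-source
chain} has distinct states $s_1,\dots,s_m$, its \emph{sources}, such that $h^i$
holds exactly in $s_i$. The secret is the source at which the run starts. The
\emph{observation} of a state $s$ is $L(s)\cap\AP_{\mathit{low}}$, and
$\low(\sigma,\tau)$ abbreviates
$\bigwedge_{a\in\AP_{\mathit{low}}}(a_\sigma\leftrightarrow a_\tau)$. For a
finite word $w$ of observations, $P_s(w)$ is the probability that the
observations of a run from $s$ begin with $w$.

A \emph{channel} is a finite row-stochastic matrix. We write $C\sqsubseteq C'$,
and call $C$ a \emph{post-processing} of $C'$, if $C=C'W$ for some channel $W$.
The \emph{$n$-step channel} $C_n(\dtmc)$ has entries $P_{s_i}(w)$, for $i\in[m]$
and $|w|=n$. Note that $C_n(\dtmc)\sqsubseteq C_{n+1}(\dtmc)$.

\begin{definition}
A \emph{closed policy} is a set $\pol$ of channels with $m$ rows such that
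\begin{itemize}
\item $C\sqsubseteq C'$ and $C'\in\pol$ imply $C\in\pol$, and
\item for each $N$, the members with $N$ columns form a closed subset of
$\R^{m\times N}$.
\end{itemize}
An $m$-source chain $\dtmc$ \emph{satisfies} $\pol$ if $C_n(\dtmc)\in\pol$ for
all $n$. A sentence \emph{expresses} $\pol$ if, among $m$-source chains, it holds
in exactly those that satisfy $\pol$.\qed
\end{definition}

\paragraph{Example}
Noninterference consists of the channels whose rows are all equal. Given an
adjacency relation on secrets, $(\eps,\delta)$-differential privacy requires
$C(i,T)\le e^\eps C(j,T)+\delta$ for adjacent $i,j$ and all sets $T$ of columns.
Both are closed policies. So is $\{C:\mathcal L(C)\le q\}$ for every lower
semicontinuous measure $\mathcal L$ that obeys the data-processing inequality.
This covers Shannon leakage, min-entropy leakage, $g$-leakage, and channel
capacity.

\medskip
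The \emph{kernel} of a channel is $\ker C=\{c\in\R^m:cC=0\}$, where vectors are
rows. Two priors $\alpha,\beta$ on the secrets give the same distribution of
observations exactly when $\alpha-\beta\in\ker C$. Thus the kernel records which
pairs of priors are perfectly indistinguishable.

A sentence is \emph{anchored} if it has the form
\[
\forall\sigma_1\dots\forall\sigma_n.\
\big(h^{i_1}_{\sigma_1}\wedge\dots\wedge h^{i_n}_{\sigma_n}\big)\Rightarrow\chi,
\]
where $\chi$ is quantifier-free and has depth at most one. Such a sentence only
compares probabilities for runs that start at specified sources.

\section{Three Runs in Action}\label{sec:three}

\subsection{Probabilistic Noninterference}

For later use, we allow any formula $\eq(\sigma,\tau)$ that defines an
equivalence relation on states in place of $\low$. In this subsection, the
letters of words are the equivalence classes, and $P_s(w)$ refers to the
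sequence of classes visited. Let
\[
g(\sigma,\tau,\rho)=\pr\Big(\big(\eq(\sigma,\tau)\wedge\eq(\sigma,\rho)\big)
\U\big(\eq(\sigma,\tau)\wedge\neg\eq(\sigma,\rho)\big)\Big).
\]
Split the event according to the word $w$ shared by all three runs and the next
letter $a$ of the first two. Independence gives, for states $s,t,u$,
\begin{equation}\label{eq:g}
g(s,t,u)=\sum_{w,a}P_s(wa)\,P_t(wa)\,\big(P_u(w)-P_u(wa)\big).
\end{equation}

\begin{lemma}\label{lem:gram}
For any states $s_1,\dots,s_m$, let $G$ be the matrix with entries
$G_{ij}=1+\sum_{k=1}^m g(s_i,s_j,s_k)$. Then $cG=0$ if and only if
$\sum_ic_iP_{s_i}(w)=0$ for all words $w$.
\end{lemma}

\begin{proof}
Put $D=\sum_ic_iP_{s_i}$ and $R=\sum_kP_{s_k}$. By~\eqref{eq:g},
\[
cGc^{\top}=\Big(\sum_ic_i\Big)^2+\sum_{w,a}D(wa)^2\,\big(R(w)-R(wa)\big).
\]
All terms are nonnegative, so the symmetric matrix $G$ is positive semidefinite.
Hence $cG=0$ if and only if all terms vanish. Since $\sum_ic_i$ is the value of
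$D$ on the empty word, they vanish if $D=0$.

Conversely, suppose that they vanish. Then $D$ is zero on the empty word. Assume
$D(w)=0$ and let $a$ be a letter. If $R(w)>R(wa)$, then $D(wa)=0$. Otherwise
$P_{s_k}(wa)=P_{s_k}(w)$ for every $k$, and so $D(wa)=D(w)=0$.\qed
\end{proof}

The third run acts as a clock. It stops the comparison with positive probability
at each point where the traces branch, and these are the only points where a
difference can arise. No termination assumption is needed.

\begin{theorem}\label{thm:ni}
The formula
\[
T_{\eq}(\sigma,\sigma')\;=\;\forall\tau.\forall\rho.\
g(\sigma,\tau,\rho)=g(\sigma',\tau,\rho)
\]
holds at $(s,t)$ if and only if $P_s=P_t$.
\end{theorem}

\begin{proof}
If $P_s=P_t$, the formula holds by~\eqref{eq:g}. If the formula holds, the two
rows of the matrix $G$ for the states $s,t$ are equal. Apply
Lemma~\ref{lem:gram} with $c=(1,-1)$.\qed
\end{proof}

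The noninterference formula of~\cite{ab18} has a different meaning. It requires
two independent runs to have equal next-step probabilities at all times. It
therefore fails for a state, labeled with the low proposition, that tosses a
fair coin and then displays the result forever, although no secret is involved.

\subsection{Two Runs Are Not Enough for Anchored Sentences}

\begin{proposition}\label{prop:two}
For $m=2$, no anchored sentence of width at most two expresses noninterference.
\end{proposition}

\begin{proof}
We use one low proposition, read as a bit. Given the sentence, let $n\ge2$ exceed
all its time bounds. Each source first shows $(01)^n$. It then shows random bits
$x_1,x_2,\dots$, encoding $0$ as $01$ and $1$ as $10$. All bits except $x_2$ are
independent and fair. In mode~A we set $x_2=x_1$, and in mode~B we set
$x_2=1-x_1$. Sources are never revisited. In the first chain, both sources use
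mode~A. In the second, they use different modes. Only the first chain satisfies
noninterference.

Next and bounded until formulas are decided within the common prefix. An
unbounded until on one run is decided there or never. Consider an unbounded
until on two runs that is still pending after the prefix. It remains pending on
both label pairs $(0,0)$ and $(1,1)$. Almost surely, the two bit sequences differ
somewhere. At the first difference, the runs show the pairs $(0,1)$ and $(1,0)$,
in one order or the other. The formula is decided by these two pairs or never.

Its truth therefore depends only on which bit sequence is lexicographically
smaller. Each mode is invariant under complementing all bits, so both orders
have probability $1/2$, whatever the modes. All terms thus have the same values
in the two chains.\qed
\end{proof}

\subsection{Secrets That Evolve}

The same method handles a closed-system form of Gray's
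noninterference~\cite{g92}. It requires that the next observation be
conditionally independent of the past labels, given the past observations.

Start four runs from the initial state. Let $\alpha$ say that runs 1 and 2 have
equal labels, runs 3 and 4 have equal labels, and runs 1 and 3 have equal
observations. Let $a_i$ say that run $i$ shows the observation $a$. The
requirement is equivalent to the conjunction, over all $a$, of
\[
\pr\big(\alpha\U(a_1\wedge a_2\wedge\neg a_3\wedge\neg a_4)\big)=
\pr\big(\alpha\U(a_1\wedge\neg a_2\wedge a_3\wedge\neg a_4)\big).
\]
To see this, let $A(u)$ and $B(u)$ be the probabilities of the label history $u$
followed by $a$ and by an observation other than $a$, respectively. Both targets
contradict $\alpha$, so the left side minus the right side equals
\[
\tfrac12\sum_{u,v}\big(A(u)B(v)-A(v)B(u)\big)^2,
\]
where $(u,v)$ ranges over pairs of histories with equal observations. The sum
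vanishes exactly when any two such histories of positive probability give $a$
the same conditional probability.

\section{The Expressible Policies}\label{sec:main}

We first isolate the one property of the logic that our negative results use. We
then construct the timing channel and derive the characterization.

\subsection{Tameness}

A set is \emph{$\Q$-semialgebraic} if it is defined by a Boolean combination of
polynomial inequalities with rational coefficients.

\begin{lemma}\label{lem:semi}
Fix $S$, $L$, and a sentence $\psi$. The transition matrices for which the chain
satisfies $\psi$ form a $\Q$-semialgebraic set.
\end{lemma}

\begin{proof}
We process subformulas from the inside out. We maintain a finite partition of the
stochastic matrices into $\Q$-semialgebraic cells. On each cell, the support of
the matrix is constant, and so is the set of tuples satisfying each processed
subformula. Propositions, connectives, and quantifiers need no refinement.

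On a cell, the value of $\pr(\varphi)$ at a tuple is a rational function over
$\Q$ of the transition probabilities. For next and bounded until it is a
polynomial. For until it is given by the usual nonsingular linear system on the
product chain. Splitting cells according to the truth of a comparison at each of
the finitely many tuples therefore preserves the invariant.\qed
\end{proof}

A \emph{polynomial family} $(\dtmc_\theta)_{0<\theta\le\theta_0}$ consists of
chains with fixed states and labels whose transition probabilities are real
polynomials in $\theta$. A class of $m$-source chains is \emph{tame} if, for
every polynomial family, the set of $\theta$ for which $\dtmc_\theta$ belongs to
the class is a finite union of points and intervals. By Lemma~\ref{lem:semi},
each \HyperPCTL{} sentence defines a tame class.

\begin{remark}
Tameness holds for any logic whose regions, for fixed $S$ and $L$, are definable
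in an o-minimal expansion of the real field. In particular, it survives
$\omega$-regular path formulas, by taking a product with a deterministic
automaton. It survives fixed points over sets of state tuples, which unfold
finitely on fixed $S$. It also survives $\exp$ and $\log$ in probability
expressions, by Wilkie's theorem that the real exponential field is
o-minimal~\cite{w96}.
\end{remark}

\subsection{An Oscillating Timing Channel}

Fix $N\ge2$. For $t\in[0,1]$, we use two channels with inputs in $[N]$. Each
copies its input with probability $t$. Otherwise, $J_t$ outputs a uniform element
of $[N]$, whereas $E_t$ outputs an erasure symbol $\bot$. We have
$J_sJ_t=J_{st}$. For $s\le t$ and any $\lambda$,
\[
J_s\sqsubseteq J_t,\qquad E_s\sqsubseteq E_t,\qquad
J_sE_\lambda\sqsubseteq J_tE_\lambda .
\]
Also, $C\sqsubseteq C'$ implies $BC\sqsubseteq BC'$ for every channel $B$ of
matching size. The chains in the next lemma have $N$ entry states, which index
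the rows of their $n$-step channels.

\begin{lemma}\label{lem:osc}
For every $\eps\in(0,1)$, there are polynomial families $\mathcal X_\theta$ and
$\mathcal Y_\theta$ with rational coefficients, and a rational $\kappa\in(0,1)$,
such that the following hold for $\theta=\kappa^k$ and all large $k$.
\begin{enumerate}
\item If $k$ is odd, then $C_n(\mathcal X_\theta)\sqsubseteq J_\eps$ and
$C_n(\mathcal Y_\theta)\sqsubseteq E_\eps$ for all $n$.
\item If $k$ is even, then
$J_{1-\eps}E_\lambda\sqsubseteq C_n(\mathcal X_\theta)$ and
$J_{1-\eps}\sqsubseteq C_n(\mathcal Y_\theta)$ for some $n$ and some $\lambda>0$,
which may depend on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $K\ge3/\eps$, and then a rational $\kappa\in(0,\frac12]$ with
\[
2K\kappa\le\eps\qquad\text{and}\qquad 3NK^2\kappa\le2(\eps/N)^2 .
\]
Put $r=\kappa^2$.

\smallskip\noindent\emph{Construction.}
A \emph{trial} on input $i\in[N]$ selects a hidden mode in $\{1,2,3\}$ and a
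delay $d\ge0$, with joint probabilities
\[
p_1(d)=c(\theta)\,r^{5d},\qquad p_2(d)=K\theta^3r^{2d},\qquad
p_3(d)=\theta^4r^{d}.
\]
The normalizing factor is the polynomial
\[
c(\theta)=(1-r^5)\Big(1-\frac{K\theta^3}{1-r^2}-\frac{\theta^4}{1-r}\Big),
\]
which lies in $[\frac12,1]$ for small $\theta$. The \emph{result} of the trial is
$(d,o)$. In mode 2 the symbol $o$ equals $i$, and in the other modes it is
uniform in $[N]$. The chain $\mathcal X_\theta$ performs one trial. The chain
$\mathcal Y_\theta$ performs independent trials on the same input and stops after
each with probability $\theta^5$.

One low bit suffices to display the results. The entry state shows $0$. A result
is shown as $0^d1$ followed by a fixed-length code for $o$. Then comes $1$ if
another trial follows, and $0^\omega$ otherwise. The trace and the list of results
determine each other. Given the mode, the delay is geometric, so it is produced
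by a self-loop. Hence both families are polynomial, with finitely many states.

Put $p=p_1+p_2+p_3$ and $x(d)=p_2(d)/p(d)$. The delay has law $p$, whatever the
input. Given the delay $d$, the symbol is produced by the channel $J_{x(d)}$.
Writing $y=\theta/r^d$, we have
\begin{equation}\label{eq:scale}
p_1(d)=c(\theta)\,\theta^5y^{-5},\qquad p_2(d)=K\theta^5y^{-2},\qquad
p_3(d)=\theta^5y^{-1}.
\end{equation}
Thus mode 2 dominates at $y=1$, but is masked when $y$ is far from $1$.

\smallskip\noindent\emph{Odd $k$.}
The values of $y$ are distinct odd powers of $\kappa$. Using $x\le p_2/p_1$ in
the first line below and $x\le p_2/p_3$ in the second, we obtain
\begin{align*}
y\le\kappa:&\quad x(d)\le2Ky^3,\quad p(d)x(d)^2\le2K^2\theta^5y,\\
y\ge1/\kappa:&\quad x(d)\le K/y,\quad\ p(d)x(d)^2\le K^2\theta^5y^{-3}.
\end{align*}
In particular, $x(d)\le2K\kappa\le\eps$ for all $d$. One trial can therefore be
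simulated from the output of $J_\eps$: draw $d$ from $p$ and apply
$J_{x(d)/\eps}$. This proves the claim for $\mathcal X_\theta$.

Summing the two geometric series gives
\[
\sum_dp(d)x(d)^2\le K^2\theta^5\Big(\frac{2\kappa}{1-\kappa^2}
+\frac{\kappa^3}{1-\kappa^6}\Big)\le3K^2\kappa\,\theta^5 .
\]
Let $W_i$ be the law of the list of results of $\mathcal Y_\theta$ on input $i$.
Let $Q$ be the law obtained by making every symbol uniform. The relative entropy
of a row of $J_x$ from the uniform distribution is at most its
$\chi^2$-divergence, which is $(N-1)x^2$. The number of trials is independent of
the results and has mean $\theta^{-5}$. By the chain rule,
\[
D_{\mathrm{KL}}(W_i\,\|\,Q)\le\theta^{-5}(N-1)\sum_dp(d)x(d)^2
\le3NK^2\kappa\le2(\eps/N)^2 .
\]
By Pinsker's inequality, the total variation distance of $W_i$ from $Q$ is at
most $\eps/N$. Summing over lists $z$,
\[
\sum_z\min_iW_i(z)\ge1-\sum_i\sum_z\max\{Q(z)-W_i(z),0\}\ge1-\eps .
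\]
So there are distributions $Q'$ and $W_i'$ with $W_i=(1-\eps)Q'+\eps W_i'$ for
all $i$. The list can thus be simulated from the output of $E_\eps$, by sampling
$Q'$ on $\bot$ and $W_i'$ on $i$. This proves the claim for $\mathcal Y_\theta$.

\smallskip\noindent\emph{Even $k$.}
Let $j=k/2$. The delay $d=j$ gives $y=1$, so~\eqref{eq:scale} yields
\[
x(j)\ge\frac K{K+2}\ge1-\frac2K,\qquad p(j)\ge K\theta^5 .
\]
For $\mathcal X_\theta$, output the symbol if the delay is $j$, and $\bot$
otherwise. This needs a bounded number of observations. It realizes
$J_{x(j)}E_{p(j)}$, and $x(j)\ge1-\eps$.

For $\mathcal Y_\theta$, output the symbol of the first trial with delay $j$ if
that trial is completed within $n$ observations. Otherwise, output a uniform
symbol. The first case depends only on the delays and stopping decisions. Its
probability $q_n$ is therefore independent of the input, and the decoder realizes
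$J_{q_nx(j)}$. Moreover,
\[
\lim_nq_n=\frac{p(j)}{1-(1-p(j))(1-\theta^5)}
\ge\frac{p(j)}{p(j)+\theta^5}\ge1-\frac1K .
\]
Since $(1-\frac1K)(1-\frac2K)>1-\eps$, we have $q_nx(j)\ge1-\eps$ for large
$n$.\qed
\end{proof}

\subsection{The Characterization}

The two families serve different kinds of policy. We use $\mathcal Y_\theta$ when
rare leaks are tolerated, as with Shannon leakage. We use $\mathcal X_\theta$ when
they are not, as with pure differential privacy.

\begin{theorem}\label{thm:tame}
Let $\pol$ be a closed policy whose satisfying chains form a tame class. If
$A\in\pol$ and $B$ is a channel with $\ker A\subseteq\ker B$, then $B\in\pol$.
\end{theorem}

\begin{proof}
Suppose $B\notin\pol$. Adding a zero column does not affect membership, so assume
that $B$ has $N\ge2$ columns.

We first show that $BJ_\eps\in\pol$ for small $\eps>0$. The inclusion of kernels
puts the columns of $B$ in the column space of $A$. So $B=AZ$ for some real matrix
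$Z$. Let $V$ have the same shape as $Z$, with all entries $1/N$. Then $AV=BJ_0$,
and
\[
BJ_\eps=BJ_0+\eps B(I-J_0)=A\big(V+\eps Z(I-J_0)\big).
\]
The rows of $Z(I-J_0)$ sum to zero, so the last factor is a channel for small
$\eps$. Hence $BJ_\eps\sqsubseteq A$.

Since $\pol$ is closed under limits, there is a $t\in(0,1)$ with
$BJ_{t^2}\notin\pol$. Put $B'=BJ_t$.

To \emph{prefix} a family from Lemma~\ref{lem:osc} with an $m\times N$ channel
$F$, add $m$ sources with equal observations, and let source $i$ move to entry
state $o$ with probability $F(i,o)$. The result is a polynomial family. Up to zero
columns, its $(n+1)$-step channel is $F$ times the original $n$-step channel.

\smallskip\noindent\emph{Case 1: $B'E_\lambda\in\pol$ for some $\lambda>0$.}
Take $\eps\le\min\{\lambda,1-t\}$ and prefix $\mathcal Y_\theta$ with $B'$. For
large odd $k$, all finite-step channels at $\theta=\kappa^k$ are post-processings
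of $B'E_\lambda$, so $\pol$ is satisfied. For large even $k$, some finite-step
channel can be post-processed to $B'J_{1-\eps}$, and hence to $BJ_{t^2}$. So
$\pol$ is violated.

\smallskip\noindent\emph{Case 2: $B'E_\lambda\notin\pol$ for all $\lambda>0$.}
Take $\eps\le1-t$ with $BJ_\eps\in\pol$, and prefix $\mathcal X_\theta$ with $B$.
For large odd $k$, all finite-step channels are post-processings of $BJ_\eps$, so
$\pol$ is satisfied. For large even $k$, some finite-step channel can be
post-processed to $BJ_{1-\eps}E_\lambda$ with $\lambda>0$, and hence to
$B'E_\lambda$. So $\pol$ is violated.

\smallskip
In both cases, satisfaction alternates infinitely often along a polynomial
family. This contradicts tameness.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For a closed policy $\pol$ on $m\ge2$ secrets, the following are equivalent.
\begin{enumerate}
\item[(a)] Some \HyperPCTL{} sentence expresses $\pol$.
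\item[(b)] Some anchored sentence of width at most three expresses $\pol$.
\item[(c)] Whether a channel belongs to $\pol$ depends only on its kernel, and the
$m\times m$ members of $\pol$ form a $\Q$-semialgebraic set.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

Assume (a). The first half of (c) follows from Lemma~\ref{lem:semi} and
Theorem~\ref{thm:tame}. For the second half, let $C$ be an $m\times m$ channel.
Give all sources the same observation. Let source $i$ enter, with probability
$C(i,o)$, a deterministic path that shows a code for $o$. This chain satisfies
$\pol$ if and only if $C\in\pol$. Its states and labels do not depend on $C$, so
Lemma~\ref{lem:semi} applies.

Assume (c). Every kernel of a channel is also the kernel of an $m\times m$
channel. Indeed, the column space of a channel contains the all-ones vector
$\mathbf1$, so it has a basis $\mathbf1,v_2,\dots,v_d$ with $d\le m$. For small
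$\eta>0$, the vectors
\[
\tfrac1d\mathbf1-\eta\sum_{j=2}^dv_j,\qquad
\tfrac1d\mathbf1+\eta v_2,\quad\dots,\quad\tfrac1d\mathbf1+\eta v_d
\]
are positive, sum to $\mathbf1$, and span the same space. Use them as columns and
pad with zero columns.

Given $\dtmc$, form the matrix $G$ of Lemma~\ref{lem:gram} for its sources, with
$\eq=\low$. The subspaces $\ker C_n(\dtmc)$ decrease, so they are eventually
constant. By the lemma, their final value is $\{c:cG=0\}$. Now $\dtmc$ satisfies
$\pol$ if and only if $C_n(\dtmc)\in\pol$ for all large $n$. By (c), this is
equivalent to
\[
\exists C\in\pol\cap\R^{m\times m}.\ \forall c\in\R^m.\
(cC=0\leftrightarrow cG=0).
\]
By Tarski's quantifier elimination, this is a Boolean combination $\chi$ of
polynomial inequalities over $\Q$ in the entries of $G$. Substitute
$1+\sum_kg(\sigma_i,\tau_j,\rho_k)$ for $G_{ij}$ in $\chi$, and anchor
$\sigma_i,\tau_i,\rho_i$ at source $i$. This proves (b).\qed
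\end{proof}

\paragraph{Example}
Condition (c) holds for noninterference up to declassification, which requires
equal rows within each block of a partition of the secrets. It holds for perfect
indistinguishability of two given rational priors, and for an upper bound on the
rank of the channel.

\subsection{Quantitative Information Flow and Differential Privacy}

\begin{corollary}\label{cor:none}
Let $\pol$ be a closed policy that is expressible in \HyperPCTL{} or, more
generally, has a tame class of satisfying chains.
\begin{enumerate}
\item If $\pol$ contains a channel with linearly independent rows, then it
contains all channels.
\item If $m=2$, then $\pol$ is empty, is noninterference, or contains all
channels.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:tame} with $\ker A=\{0\}$. The second follows
because two distinct probability vectors are linearly independent, and a channel
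with equal rows is a post-processing of every channel.\qed
\end{proof}

The $m\times m$ channel $J_t$ has independent rows for every $t>0$. For small $t$,
it meets any given positive bound on Shannon leakage, min-entropy leakage, or
capacity. It also meets $(\eps,\delta)$-differential privacy if $\eps+\delta>0$.
So none of these policies is expressible unless it is vacuous. The next corollary
rules out approximation as well.

\begin{corollary}\label{cor:gap}
Let $m=2$ and $0<\eps<\frac12$. No \HyperPCTL{} sentence does either of the
following, even on chains with rational probabilities.
\begin{enumerate}
\item Accept whenever the two trace distributions have total variation distance
at most $\eps$, and reject whenever the distance is at least $1-\eps$.
\item Accept all $(\eps,0)$-differentially private chains, and reject all chains
that are not $(1/\eps,0)$-differentially private.
\end{enumerate}
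\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:osc} with $N=2$, taking the entry states as sources. For the
first claim, use $\mathcal Y_\theta$. The rows of $E_\eps$ have distance $\eps$,
and those of $J_{1-\eps}$ have distance $1-\eps$. For the second, use
$\mathcal X_\theta$ with a sufficiently small $\delta$ in place of $\eps$. The
largest likelihood ratio is $(1+\delta)/(1-\delta)$ in $J_\delta$, and
$(2-\delta)/\delta$ in $J_{1-\delta}E_\lambda$. In each case, the truth value of
the sentence would alternate infinitely often.\qed
\end{proof}

\section{Beyond Policies}\label{sec:beyond}

\subsection{Probabilistic Bisimulation}

A formula in~\cite{ab18} addresses bisimulation for a partition that is supplied
through fresh labels. We show that the logic cannot find the partition itself.
Write $s\approx_0t$ if $L(s)=L(t)$. Write $s\approx_{k+1}t$ if the sequences of
$\approx_k$-classes visited from $s$ and from $t$ have the same law. The sequence
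includes the starting state, so $\approx_{k+1}$ refines $\approx_k$. By induction,
bisimilarity refines every $\approx_k$.

\begin{theorem}\label{thm:depth}
Formulas of depth at most $k$ do not distinguish tuples of states that are
componentwise $\approx_k$-equivalent. The relation $\approx_k$ is definable with
depth $k$ and width at most three, and not with smaller depth. No formula
$\beta(\sigma,\sigma')$ defines bisimilarity on all chains.
\end{theorem}

\begin{proof}
The first claim follows by induction on the formula. For a quantifier, use the
same witness on both sides. For a term $\pr(\varphi)$ of depth at most $k$, the
event $\varphi$ depends only on the sequences of $\approx_{k-1}$-classes of the
runs. These sequences are independent, and each has the same law for the two
tuples.

A formula of depth zero defines $\approx_0$. If $\eq$ defines $\approx_k$, then
$T_{\eq}$ defines $\approx_{k+1}$, by Theorem~\ref{thm:ni}.

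For the remaining claims, it suffices to find, for every $k$, states with
$s\approx_kt$ and $s\not\approx_{k+1}t$. Then depth $k$ cannot distinguish $(s,t)$
from $(s,s)$. For $k=0$, take two unlabeled states that lead to differently
labeled absorbing states. Write $\langle\mu\rangle$ for a new unlabeled state with
successor distribution $\mu$. Given $s,t$ for $k$, put
\[
u=\langle\tfrac12s+\tfrac12t\rangle,\qquad s'=\langle u\rangle,\qquad
t'=\big\langle\tfrac12\langle s\rangle+\tfrac12\langle t\rangle\big\rangle .
\]
Induction on $j\le k$ shows that $u$, $\langle s\rangle$, and $\langle t\rangle$
are $\approx_j$-equivalent. After two steps, both $s'$ and $t'$ reach the
distribution $\frac12s+\frac12t$. A second induction therefore gives
$s'\approx_jt'$ for $j\le k+1$. On the other hand, $s\not\approx_{k+1}t$ implies
$u\not\approx_{k+1}\langle s\rangle$. Hence $s'\not\approx_{k+2}t'$.\qed
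\end{proof}

\subsection{The Number of Runs}

Let $l$ be a low proposition. Let $\psi_k$ be the anchored sentence that starts
$\sigma_0,\dots,\sigma_k$ at source 1 and $\rho$ at source 2, and asserts
\[
\pr\big(\Diamond(l_{\sigma_0}\wedge\dots\wedge l_{\sigma_k})\big)
=\pr(\Diamond l_\rho).
\]
It has width $k+1$. To show that this is necessary, we use an algebraic lemma.

\begin{lemma}\label{lem:strength}
Let $k\ge1$ and $F=x_1^{k+1}+\dots+x_n^{k+1}$. If $F$ is algebraic over the field
generated by polynomials $f_1,\dots,f_r\in\mathbb C[x]$ of degree at most $k$, then
$n\le rk$.
\end{lemma}

\begin{proof}
Write $f=(f_1,\dots,f_r)$. Take a nonzero polynomial $H(f,T)$ in $T$, with
coefficients in $\mathbb C[f]$, of least degree such that $H(f,F)=0$. By minimality,
$\partial_TH(f,F)$ is nonzero at some $a\in\mathbb C^n$. The implicit function
theorem gives a power series $\Phi$ such that, near $x=0$,
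\[
F(a+x)=\Phi\big(f(a+x)-f(a)\big).
\]
Let $\mathcal I$ be the ideal generated by the homogeneous parts of degrees
$1,\dots,k$ of the polynomials $f_i(a+x)$. Compare the parts of degree $k+1$ in
the identity. On the left we get $F(x)$. On the right, the constant and linear
terms of $\Phi$ contribute nothing. Hence $F\in\mathcal I^2$, and differentiating
gives $x_i^k\in\mathcal I$ for every $i$. Thus at most $rk$ forms of positive
degree have the origin as their only common zero in $\mathbb C^n$. This requires
$rk\ge n$.\qed
\end{proof}

\begin{theorem}\label{thm:width}
For $k\ge1$, no sentence of width at most $k$, of any depth, is equivalent to
$\psi_k$ on two-source chains.
\end{theorem}

\begin{proof}
Let $\psi$ have width at most $k$ and contain $c$ probability operators. Fix
$n>ck(k+1)$. The chain $\dtmc(x,y)$ contains a deterministic path
$q_n\to\dots\to q_1\to z$, where $z$ is absorbing and $l$ holds only in $q_1$.
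Source 1 moves to $q_i$ with probability $x_i$, and source 2 moves to $q_1$ with
probability $y$. The remaining probability of each source goes to $z$. With $F$ as
in Lemma~\ref{lem:strength}, $\psi_k$ holds if and only if $y=F(x)$.

Choose positive $x_1^*,\dots,x_n^*$ that are algebraically independent over $\Q$
and have sum below one. Put $y^*=F(x^*)$. We show inductively that the set of
tuples satisfying each subformula of $\psi$ is constant near $(x^*,y^*)$. This
suffices, since the truth value of $\psi_k$ is not constant there.

Only comparisons need an argument. Fix a tuple and a neighborhood on which the
inner subformulas are constant. Every run makes at most one random choice, so each
probability term is a polynomial over $\Q$ of degree at most $k$ in $(x,y)$.
Expand these terms in powers of $y$, and let $f_1(x),\dots,f_r(x)$ be all the
coefficients. Then $r\le c(k+1)$. The difference of the two sides of the
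comparison is a polynomial $H(x,y)\in\Q[f_1,\dots,f_r][y]$.

If $H(x^*,y^*)\ne0$, its sign is locally constant. Otherwise, algebraic
independence gives $H(x,F(x))=0$ identically. Since $n>rk$,
Lemma~\ref{lem:strength} forces $H=0$, and the sign is again constant.\qed
\end{proof}

\subsection{Probabilistic Epistemic Logic}

We consider the logic of knowledge and probability of Fagin and
Halpern~\cite{fh94}, with future and past linear-time operators. A run starts at a
uniformly chosen source, and formulas are evaluated at a run and a time. Each
agent sees a fixed set of propositions with synchronous perfect recall. That is,
its \emph{view} is the sequence of their values so far. An agent knows a formula
if it holds on all runs with the same view. The logic also has rational linear
inequalities $\sum_jc_j\Pr_a(\phi_j)\ge c$, where $\Pr_a$ is conditional on the
view of agent $a$. A chain satisfies a formula if all runs do so at time zero.

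\begin{theorem}\label{thm:epi}
On two-source chains, with an agent that sees exactly the low propositions, this
logic and \HyperPCTL{} have incomparable expressive power.
\end{theorem}

\begin{proof}
After observing $w$, this agent assigns probability
$P_{s_1}(w)/(P_{s_1}(w)+P_{s_2}(w))$ to the statement that $h^1$ held initially.
The formula saying that this probability always lies in $[\frac13,\frac23]$
expresses $(\ln2,0)$-differential privacy. By Corollary~\ref{cor:none},
\HyperPCTL{} cannot express it.

Conversely, take the chains $\dtmc(x,y)$ above with $n=1$ and $0<x,y<1$. There are
four runs, with probabilities affine in $(x,y)$. Multiply an epistemic inequality
by the probability of the agent's view. It becomes an affine inequality that is
determined by sets of runs, and there are only finitely many such sets. By
induction, the signs of finitely many affine functions determine the truth of a
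given formula at all runs and times. So every epistemic formula defines a Boolean
combination of half-planes in the open unit square. The sentence $\psi_1$ defines
the arc $y=x^2$, which is not such a set.\qed
\end{proof}

\section{Related Work}\label{sec:related}

\emph{Probabilistic hyperlogics} have been extended from~\cite{ab18} to
nondeterministic systems~\cite{abbd20,dft20} and to richer path formulas and
arithmetic~\cite{wnbp21}. Carelli and Finkbeiner~\cite{cf26} introduce a logic
with conditional probabilities, including a linear fragment that can be checked
in time polynomial in the chain. Section~\ref{sec:three} shows that two basic
forms of noninterference are already available in the original logic.

\emph{Self-composition} for deterministic noninterference is developed
in~\cite{bdr04,ta05}. Yasuoka and Terauchi~\cite{yt10,yt11} study its limits for
quantitative information flow, showing that several comparison and bounding
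problems are not $k$-safety for any $k$. This is the closest precedent for our
negative results. It does not imply them, since a probability operator aggregates
infinitely many traces. The order $\sqsubseteq$ is Blackwell's~\cite{b53}, and
closure under post-processing is one of the privacy axioms of Kifer and
Lin~\cite{kl10}.

\emph{Trace equivalence} of finite chains is decidable in polynomial
time~\cite{t92}. For terminating chains, Cortes, Mohri, and Rastogi~\cite{cmr07}
test it by computing a sum of squares on product automata. In statistics,
Lehmann~\cite{l51} characterizes equality of continuous distributions by the
relative order of four samples. Lemma~\ref{lem:gram} belongs to this family of
identities. Its additional feature is that one until formula suffices for
arbitrary nonterminating chains.

\emph{Distances between trace distributions} are harder. Chen and
Kiefer~\cite{ck14} show that total variation distance can be approximated, and
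connect it to Bernoulli convolutions. Kiefer~\cite{k18} proves that its strict
threshold problem is undecidable. Chistikov et al.~\cite{ckmp20} prove
undecidability and inapproximability for the likelihood ratios behind differential
privacy. These results already exclude effective translations of those particular
policies into a decidable logic. Theorem~\ref{thm:tame} covers all closed
policies. Also, the first gap problem in Corollary~\ref{cor:gap} is decidable
by~\cite{ck14}, so its inexpressibility cannot come from undecidability.

Among the \emph{tools} used above, Lemma~\ref{lem:semi} rests on the standard
rational-function description of parametric chains~\cite{d04}. The relations
$\approx_k$ are probabilistic versions of Milner's approximations to observation
equivalence~\cite{m80}. Lemma~\ref{lem:strength} combines the translation
argument of Kumar and Saraf~\cite{ks17} with the singular-locus bound on the
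strength of a form, as used by Ananyan and Hochster~\cite{ah20}.

\section{Conclusion and Future Work}\label{sec:concl}

We characterized the closed policies that \HyperPCTL{} expresses for finitely many
initial secrets and an attacker who observes traces. They are the
$\Q$-semialgebraic conditions on perfect indistinguishability, and three runs
without nesting express all of them. A logic for quantitative policies on traces
must give up tameness, so further algebraic operations on probabilities will not
produce one.

Several questions remain. Proposition~\ref{prop:two} proves that three runs are
optimal only among anchored sentences. We do not know whether nesting and
quantification over internal states allow noninterference to be expressed with
width two. The characterization also leaves out policies that are not closed
under limits, such as possibilistic opacity, and systems in which an adversarial
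scheduler takes part.

\end{document}
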